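# Tensor-Train Networks with Equal TT-Cores: the Exact CP-Rank for Large Mode Sizes and a Width Threshold at $2\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tensor-Train network with equal TT-cores is a multiplicative recurrent network with shared weights. For even depth $d$, mode size $n$ and width $r$, almost all such networks are known to have CP-rank at least $\min\{n,r-1\}^{d/2}$. We raise this bound to $\min\{n,r\}\cdot\min\{n,r^2\}^{d/2-1}$. For $n>(r-1)^2$ no further improvement is possible: this number is the complex CP-rank almost everywhere and the real CP-rank on a set of positive measure. For $n\geqslant r$ we also find the generic rank of every matricization and show that sharing the cores does not lower it. In the opposite direction, we prove a sharp threshold at width $2\sqrt d$, independent of $n\geqslant2$. As $d\to\infty$, no linear combination of networks below this threshold correlates with a random shallow network of width one, while above it some linear combination approximates that network with vanishing error.

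## 1 Introduction

The advantage of depth is usually expressed by a lower bound on the width of a shallow network that reproduces a deep one. For networks built from sums and products, this width is the CP-rank of a tensor.

In 2016, Nadav Cohen, Or Sharir and Amnon Shashua used this correspondence to separate convolutional networks from shallow ones (Cohen et al., 2016).

In 2018, Valentin Khrulkov, Alexander Novikov and Ivan Oseledets turned to recurrent networks (Khrulkov et al., 2018). They obtained the bound $\min\{n,r\}^{d/2}$ for almost all Tensor-Train networks of even depth $d$, mode size $n$ and width $r$, and conjectured it for equal inner cores. For equal cores, Anonymous (n.d.) later proved the bound $\min\{n,r-1\}^{d/2}$. That paper is our starting point.

Such bounds come from matricization ranks, which are better understood when the cores are independent. Their generic values are minimum cuts if all dimensions are powers of one integer (Cui et al., 2016; see also Buczyńska, 2018). For $n\geqslant r^2$ the relevant computation goes back to the treatment of iterated matrix multiplication by Nisan & Wigderson (1996). Gesmundo et al. (2022) studied two adjacent independent cores of general dimensions. Equal cores can behave differently: on a ring, they can force the rank below the minimum cut (Gesmundo et al., 2018).

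**Relevance.** The known bound for equal cores is trivial at width two, and it is weaker than the conjectured one whenever $n\geqslant r$. It also compares the two architectures in only one direction. With independent cores, every shallow network is a Tensor-Train network of the same width. With equal cores this inclusion fails, so one should also ask what width is needed to imitate a shallow network.

**Scientific novelty.** We prove four results.

- For even $d$, almost all networks with equal cores have CP-rank at least $\min\{n,r\}\cdot\min\{n,r^2\}^{d/2-1}$ (Theorem 2, which also covers odd $d$). This includes the conjecture of Khrulkov et al. in its original form.
- For $n>(r-1)^2$ this bound is the exact generic complex CP-rank, and it cannot be raised over the reals either. For odd $d$ and $n\geqslant3$, exactness fails as soon as $n\leqslant(r-1)^2$ (Theorem 5).
- For $n\geqslant r$, every matricization generically attains its minimum cut, in contrast with the ring (Theorem 7).
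- The proportion of the tensor space spanned by networks with equal cores passes from $o(1)$ to $1-o(1)$ at $r=2\sqrt d+O(d^{1/4}\ln d)$ (Theorem 8).

The span in the last item was studied by Navascués & Vértesi (2018), who credit earlier observations of Werner. Their bounds show that the proportion tends to zero for $r\leqslant c\sqrt d$ with a small constant $c$, and equals one for $r\geqslant d/2$. De Lazzari et al. (2022) consider the analogous span on a ring. Our proof uses the trace identities of Razmyslov (1974) and Procesi (1976). For the related count of all invariants of two $r\times r$ matrices, a transition at degree $r^2/4$ was derived by physical arguments in Berenstein & Yan (2023), also from the shape of typical Young diagrams.

We do not determine the exact CP-rank for $n\leqslant(r-1)^2$.

## 2 Main results

### 2.1 Hypotheses space and tensor decompositions

Write $[n]=\{1,\ldots,n\}$, and let $n\geqslant2$, $r\geqslant1$, $d\geqslant3$. Given feature maps $f_1,\ldots,f_n$, a tensor $\mathbf X\in(\mathbb R^n)^{\otimes d}$ defines the score function

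$$h(\boldsymbol x_1,\ldots,\boldsymbol x_d)=\sum_{i_1,\ldots,i_d}\mathbf X^{i_1\ldots i_d}f_{i_1}(\boldsymbol x_1)\cdots f_{i_d}(\boldsymbol x_d).$$

A shallow network of width $k$ is a sum of $k$ product tensors $y_1\otimes\cdots\otimes y_d$. The least possible $k$ is $\operatorname{rank}_{CP}\mathbf X$. Allowing complex vectors gives $\operatorname{rank}^{\mathbb C}_{CP}\mathbf X\leqslant\operatorname{rank}_{CP}\mathbf X$.

A Tensor-Train network of width $r$ with equal TT-cores is a tensor

$$\mathbf X^{i_1\ldots i_d}=u_{i_1}^{\top}A_{i_2}\cdots A_{i_{d-1}}v_{i_d},\qquad u_i,v_i\in\mathbb R^r,\quad A_i\in\mathbb R^{r\times r}.\tag{1}$$

We denote the set of these tensors by $\mathbb M^{eq}_{n,r}$. The words *almost all* refer to the Lebesgue measure on the parameters $(u_i,A_i,v_i)_{i\in[n]}$.

For $s\subset[d]$, the *matricization* $\mathbf X^{(s)}$ is the matrix whose rows are indexed by the modes in $s$ and whose columns are indexed by the other modes. When $s$ consists of the odd numbers we write $\mathbf X^{(\mathrm{odd})}$.

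### 2.2 The known bound

**Theorem 1** (Anonymous, n.d.). *For even $d$, almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ satisfy $\operatorname{rank}_{CP}\mathbf X\geqslant\min\{n,r-1\}^{d/2}$.*

Its proof, like that of Khrulkov et al. (2018), exhibits one network for which $\mathbf X^{(\mathrm{odd})}$ has large rank. We keep this strategy and construct a network for which the rank is as large as possible.

### 2.3 The improved lower bound

Put $q=\min\{n,r\}$ and $m=\min\{n,r^2\}$, and for $d\geqslant2$ define

$$R(d)=\begin{cases}q\,m^{d/2-1},& d\text{ even},\\ m^{(d-1)/2},& d\text{ odd}.\end{cases}$$

**Theorem 2.** *Almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ satisfy*

$$\operatorname{rank}_{CP}\mathbf X\geqslant\operatorname{rank}^{\mathbb C}_{CP}\mathbf X\geqslant\operatorname{rank}\mathbf X^{(\mathrm{odd})}=R(d).$$

We need two lemmas. The first is standard: it holds because every matricization of a product tensor has rank at most one.

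**Lemma 3** (matricization bound). *For every $s\subset[d]$ we have $\operatorname{rank}\mathbf X^{(s)}\leqslant\operatorname{rank}^{\mathbb C}_{CP}\mathbf X$.*

The second lemma is where equality of the cores has to be dealt with.

**Lemma 4** (two equal cores). *If $n\leqslant r^2$, there are real $r\times r$ matrices $A_1,\ldots,A_n$ for which the $rn\times rn$ matrix*

$$\Gamma^{(\alpha,j),(i,\gamma)}=(A_iA_j)^{\alpha\gamma}$$

*is invertible.*

*Proof.* Index the rows and columns of $r\times r$ matrices by $\mathbb Z_r$. Choose an $n$-element set $\Omega\subset\mathbb Z_r\times\mathbb Z_r$ that is symmetric under exchanging the coordinates. To do so, take $\min\{\lfloor n/2\rfloor,\binom r2\}$ symmetric pairs of off-diagonal elements and complete the set with diagonal ones. Let $k_a$ be the number of elements of $\Omega$ in row $a$, which is also the number in column $a$.

Label the $n$ matrices by the pairs $(a,\mu)$ with $a\in\mathbb Z_r$ and $0\leqslant\mu<k_a$. Fix distinct positive numbers $z_\alpha$, $\alpha\in\mathbb Z_r$, introduce variables $t_{\alpha\beta}$, and set

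$$A_{(a,\mu)}^{\alpha\beta}=[\alpha+\beta=a]\;t_{\alpha\beta}\,z_\alpha^{\mu},$$

where $[\,\cdot\,]$ is the Iverson bracket.

The entry $(A_{(a,\mu)}A_{(b,\nu)})^{\alpha\gamma}$ vanishes unless $\alpha+b=\gamma+a$. The left side of this condition depends only on the row of $\Gamma$, and the right side only on the column. After reordering, $\Gamma$ is therefore block diagonal, with one $n\times n$ block $B_c$ for each common value $c\in\mathbb Z_r$. The entries of this block are

$$B_c^{(b,\nu),(a,\mu)}=w_{ab}\,z_{c-b}^{\mu}\,z_{a+b-c}^{\nu},\tag{2}$$

where

$$w_{ab}=t_{\alpha\beta}t_{\beta\gamma},\qquad(\alpha,\beta,\gamma)=(c-b,\ a+b-c,\ c-a).\tag{3}$$

It suffices to show, for each fixed $c$, that $\det B_c$ is a nonzero polynomial in $t$.

- *The determinant of (2) is a nonzero polynomial in independent variables $w_{ab}$.* Substitute $w_{ab}=[(a,b)\in\Omega]$. Then $B_c=PQ$, where the inner index $(x,y)$ runs over $\Omega$ and
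$$P^{(b,\nu),(x,y)}=[y=b]\,z_{x+y-c}^{\nu},\qquad Q^{(x,y),(a,\mu)}=[x=a]\,z_{c-y}^{\mu}.$$
The matrix $P$ splits into blocks of size $k_b\times k_b$, and $Q$ into blocks of size $k_a\times k_a$. Every block is a Vandermonde matrix with distinct nodes, so $PQ$ is invertible.

- *Every positive array $w$ has the form (3).* Formula (3) identifies the pairs $(a,b)$ with the triples satisfying $\alpha+\beta+\gamma=c$. Regard $w$ as a function on these triples and put
$$t_{\alpha\beta}=\sqrt{\frac{w(\alpha,\beta,\gamma)\,w(\gamma,\alpha,\beta)}{w(\beta,\gamma,\alpha)}},\qquad\gamma=c-\alpha-\beta.$$
Then $t_{\alpha\beta}t_{\beta\gamma}=w(\alpha,\beta,\gamma)$.

A nonzero polynomial cannot vanish on all positive arrays, so $\det B_c$ is a nonzero polynomial in $t$. Hence so is $\det\Gamma=\pm\prod_c\det B_c$. □

*Proof of Theorem 2.* The $A_i$ span a space of dimension at most $m$, and the $v_i$ span one of dimension at most $q$. Thus the columns of $\mathbf X^{(\mathrm{odd})}$ span a space of dimension at most $R(d)$. Minors are polynomials in the parameters, so by Lemma 3 it remains to find one network of rank $R(d)$.

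Padding with zeros lets us replace $(n,r)$ by $(m,q)$, which leaves $R(d)$ unchanged. We may therefore assume $r\leqslant n\leqslant r^2$. Take the $A_i$ from Lemma 4. They are linearly independent, since a relation among them would give a relation among the columns of $\Gamma$. Let $u_i=v_i$ be the $i$-th basis vector for $i\leqslant r$, and zero otherwise. Apart from zero entries, $\mathbf X$ is then $\mathbf Z_{d-2}$, where

$$\mathbf Z_L^{\alpha\,i_1\ldots i_L\,\gamma}=(A_{i_1}\cdots A_{i_L})^{\alpha\gamma}.$$

The matrix $S_k=\mathbf Z_{2k}^{(\mathrm{odd})}$ has entries

$$S_k^{(\alpha,j_1,\ldots,j_k),(i_1,\ldots,i_k,\gamma)}=(A_{i_1}A_{j_1}\cdots A_{i_k}A_{j_k})^{\alpha\gamma}.$$

Splitting off the last two factors gives

$$S_0=I_r,\qquad S_k=(S_{k-1}\otimes I_n)(I_{n^{k-1}}\otimes\Gamma).$$

So $S_k$ is invertible, and its size is $rn^k=R(2k+2)$.

For odd depth, let $E:\mathbb R^n\to\mathbb R^r\otimes\mathbb R^r$ send the $i$-th basis vector to $A_i$. Then

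$$\mathbf Z_{2k+1}^{(\mathrm{odd})}=(S_k\otimes I_r)(I_{n^k}\otimes E).\tag{4}$$

Since $E$ is injective, this matrix has rank $n^{k+1}=R(2k+3)$. □

### 2.4 When the bound is exact

**Theorem 5.**

1. *If $n>(r-1)^2$, then $\operatorname{rank}^{\mathbb C}_{CP}\mathbf X=R(d)$ for almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$. The real CP-rank equals $R(d)$ on a set of parameters of positive measure, and almost everywhere if $n\geqslant r^2$.*
2. *If $3\leqslant n\leqslant(r-1)^2$ and $d$ is odd, then $\operatorname{rank}^{\mathbb C}_{CP}\mathbf X>R(d)$ for almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$.*

The proof uses a classical fact.

**Lemma 6** (rank-one matrices in a subspace). *A general $m$-dimensional subspace of $\mathbb C^{r\times r}$ is spanned by rank-one matrices if $m>(r-1)^2$. It contains no rank-one matrix if $m\leqslant(r-1)^2$.*

*Proof.* The rank-one matrices form an irreducible projective variety of dimension $2r-2$ that spans the ambient space. For such a variety of positive dimension, a general hyperplane section spans the hyperplane, and it is irreducible if the variety has dimension at least two (Harris, 1992, Proposition 18.10). If $m>(r-1)^2$, apply this $r^2-m\leqslant2r-2$ times. Otherwise the subspace has codimension greater than $2r-2$ and misses the variety. □

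*Proof of Theorem 5.* We start with part 1. By Lemma 6, almost every inner core can be written as

$$A_i=\sum_{p=1}^{m}c_p^{\,i}\,a_pb_p^{\top}\tag{5}$$

with complex vectors $a_p,b_p,c_p$. Substitute (5) into (1) at every even inner position. If $d$ is even, also expand $v_{i_d}$ in a fixed spanning set of $q$ vectors. This gives $R(d)$ summands. Each is a product of scalars of the form

$$(u_{i_1}^{\top}a_p)\cdot c_p^{\,i_2}\cdot(b_p^{\top}A_{i_3}a_{p'})\cdot c_{p'}^{\,i_4}\cdots,$$

in which every factor involves a single mode. So each summand is a product tensor, and Theorem 2 gives $\operatorname{rank}^{\mathbb C}_{CP}\mathbf X=R(d)$.

Formula (5) defines a polynomial map $(a_p,b_p,c_p)_p\mapsto(A_i)_i$ with real coefficients and dense complex image. Its differential is therefore surjective at some real point, so its real image contains an open set. On that set the decomposition above is real. If $n\geqslant r^2$, then $m=r^2$, and the matrix units give a real representation (5) of every core.

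For part 2, write $d=2k+3$. Here $m=n$, so $\mathbf X^{(\mathrm{odd})}$ has exactly $R(d)=n^{k+1}$ columns. Consider the property

> $(\ast)$ no nonzero complex vector is mapped by $\mathbf X^{(\mathrm{odd})}$ to zero or to a product tensor over the odd modes.

Property $(\ast)$ rules out a decomposition with $R(d)$ summands. Indeed, the column space would have dimension $R(d)$ and lie in the span of $R(d)$ product tensors, so it would contain them.

The product tensors together with zero form a closed cone, and projection along a projective space is a closed map. Hence the parameters violating $(\ast)$ form an algebraic set, and one example satisfying $(\ast)$ is enough.

If $n<r$, we may pad an example of width $n$ with zeros, because $n\leqslant(n-1)^2$ for $n\geqslant3$. So assume $r\leqslant n\leqslant(r-1)^2$. By Lemmas 4 and 6, we can choose the $A_i$ so that $\Gamma$ is invertible and their complex span $V$ contains no rank-one matrix. Choose $u_i,v_i$ as in the proof of Theorem 2.

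By (4), the matricization is injective with image $(S_k\otimes I_r)(\mathbb C^{n^k}\otimes V)$. Suppose this image contains a nonzero tensor $y\otimes b$, where $b$ belongs to the last mode. Then

$$(S_k^{-1}y)\otimes b\in\mathbb C^{n^k}\otimes V.$$

Some slice of this tensor along $\mathbb C^{n^k}$ is nonzero, and that slice is a rank-one matrix in $V$. This contradiction proves $(\ast)$. □

**Remark 1.** The upper bound in part 1 does not use equality of the cores, and the example from Theorem 2 is also an example with independent cores. So for $n>(r-1)^2$, sharing the weights leaves the generic complex CP-rank unchanged.

### 2.5 All matricizations

For $s'\subset[d]$, let $\partial s'$ be the number of $k\in[d-1]$ such that exactly one of $k,k+1$ lies in $s'$. The *minimum cut* of $s$ is

$$\kappa(s)=\min_{s'\subset[d]}\ n^{|s\triangle s'|}\,r^{\partial s'}.$$

Every Tensor-Train network of width $r$, with equal or independent cores, satisfies $\operatorname{rank}\mathbf X^{(s)}\leqslant\kappa(s)$. To see this, fix the $\partial s'$ hidden indices on the boundary of $s'$, which gives $\operatorname{rank}\mathbf X^{(s')}\leqslant r^{\partial s'}$. Moving one mode to the other side multiplies the rank by at most $n$.

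**Theorem 7.** *If $n\geqslant r$, then almost all $\mathbf X\in\mathbb M^{eq}_{n,r}$ satisfy $\operatorname{rank}\mathbf X^{(s)}=\kappa(s)$ for every $s\subset[d]$.*

*Proof.* The following three conditions hold for almost all parameters:

1. the $u_i$ span $\mathbb R^r$, and so do the $v_i$;
2. $\operatorname{rank}\mathbf Z_L^{(\mathrm{odd})}=R(L+2)$ for $0\leqslant L\leqslant d-2$;
3. the products $A_iA_j$ span $\mathbb R^{r\times r}$.

The first is clear, and the second follows from the proof of Theorem 2. For the third, take an invertible $r\times r$ matrix with no zero entries and with rows $p_i^{\top}$. Put $A_i=e_ip_i^{\top}$ for $i\leqslant r$, where $e_i$ is the $i$-th basis vector. Then $A_iA_j$ is a nonzero multiple of $e_ip_j^{\top}$. By induction, condition 3 implies that the products of any fixed length at least two span $\mathbb R^{r\times r}$.

Assume $s\neq\emptyset,[d]$, as these cases are trivial. Divide $[d]$ into *runs*, the maximal intervals contained in $s$ or in its complement. Call a run *thick* if it has at least two elements or contains $1$ or $d$.

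By conditions 1 and 3, the cores of a thick run define an injective linear map from its one or two adjacent hidden indices to its modes. All these modes lie on one side of the matricization. Replacing them by the hidden indices therefore preserves the rank.

What remains is an outer product of tensors $\mathbf Z_L$, one for each gap of $L\geqslant0$ positions between consecutive thick runs. The modes of each $\mathbf Z_L$ alternate between the two sides. By condition 2,

$$\operatorname{rank}\mathbf X^{(s)}=\prod_{\text{gaps}}R(L+2).$$

It remains to realize this number as a cut. If $n\geqslant r^2$, take $s'=s$, so that each gap contributes $r^{L+1}=R(L+2)$. If $n<r^2$, put all positions of each gap on the side of the thick run to its left. This moves $\lceil L/2\rceil$ positions, and leaves one boundary for even $L$ and none for odd $L$. The contribution is again $R(L+2)$. □

### 2.6 The width needed to imitate a shallow network

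We now reverse the comparison. Let $\mathbb L$ be the linear span of $\mathbb M^{eq}_{n,r}$. Its elements are the sums of arbitrarily many networks of width $r$, each with its own repeated core. Put

$$\theta=\frac{\dim\mathbb L}{n^d}.$$

**Theorem 8.** *There is an absolute constant $K$ such that, for all $n\geqslant2$ and $d\geqslant3$,*

$$\theta\leqslant\frac Kd\quad\text{if }\ r\leqslant2\sqrt d-Kd^{1/4}\ln d,\qquad\qquad\theta\geqslant1-\frac Kd\quad\text{if }\ r\geqslant2\sqrt d+Kd^{1/4}\ln d.$$

The constant $2$ comes from random permutations. Let $\ell_k$ be the length of the longest increasing subsequence of a uniformly random permutation of $[k]$, and let $M_k$ be a median of $\ell_k$.

**Lemma 9** (Baik et al., 1999; Talagrand, 1995). *We have $M_k=2\sqrt k+O(k^{1/6})$, and for every $x>0$,*

$$\mathbb P(|\ell_k-M_k|\geqslant x)\leqslant4\exp\Big(-\frac{x^2}{4(M_k+x)}\Big).$$

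*Proof of Theorem 8.* Put $k=d-2$ and $N=k+1$. Since the outer cores are free, $\mathbb L=\mathbb R^n\otimes\mathbb L_0\otimes\mathbb R^n$, where $\mathbb L_0$ is spanned by the tensors with entries $a^{\top}A_{i_1}\cdots A_{i_k}b$. The orthogonal complement of $\mathbb L_0$ is

$$\mathcal I=\Big\{f\in(\mathbb R^n)^{\otimes k}:\ \sum f^{i_1\ldots i_k}A_{i_1}\cdots A_{i_k}=0\ \text{ for all }A_1,\ldots,A_n\in\mathbb R^{r\times r}\Big\}.$$

Thus $\theta=1-n^{-k}\dim\mathcal I$.

*Step 1: passing to trace identities.* Let the symmetric group $\mathfrak S_k\subset\mathfrak S_N$ act on $\mathbb R[\mathfrak S_N]\otimes(\mathbb R^n)^{\otimes k}$, by conjugation on the first factor and by permuting modes on the second. Let $H$ be the space of invariants. The decomposition of the group algebra into matrix blocks gives $H=\bigoplus_{\lambda\vdash N}H_\lambda$. Write $H=H_{\leqslant}\oplus H_{>}$, according to whether $\lambda$ has at most $r$ rows or more.

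Let $\rho$ be the action of $\mathfrak S_N$ on $(\mathbb R^r)^{\otimes N}$. Define a linear map $T$, with values in the functions of $A_1,\ldots,A_n,B\in\mathbb R^{r\times r}$, by

$$T(\sigma\otimes e_{i_1}\otimes\cdots\otimes e_{i_k})=\operatorname{tr}\big(\rho(\sigma)\,(A_{i_1}\otimes\cdots\otimes A_{i_k}\otimes B)\big).$$

This map is $\mathfrak S_k$-invariant, and its kernel on $H$ is $H_>$. The latter statement is the Razmyslov–Procesi theorem, whose short proof we recall. Applying $\rho$ to $h\in H$ gives a tensor in $(\mathbb R^{r\times r}\otimes\mathbb R^n)^{\otimes k}\otimes\mathbb R^{r\times r}$ that is symmetric in its first $k$ factors. The function $T(h)$ is the trace pairing of this tensor with $(\sum_iA_i\otimes e_i)^{\otimes k}\otimes B$, so it vanishes identically only if the tensor is zero. By Schur–Weyl duality, the kernel of $\rho$ is the sum of the blocks with more than $r$ rows.

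For a suitable $N$-cycle $\sigma_0$ we have

$$T(\sigma_0\otimes f)=\sum f^{i_1\ldots i_k}\operatorname{tr}(A_{i_1}\cdots A_{i_k}B).$$

Let $\iota(f)\in H$ be the average of $\sigma_0\otimes f$ over $\mathfrak S_k$. The conjugates of $\sigma_0$ by the elements of $\mathfrak S_k$ are distinct, so $\iota$ is injective. Moreover, $\mathcal I=\iota^{-1}(H_>)$. Consequently

$$\theta\leqslant n^{-k}\dim H_{\leqslant},\qquad1-\theta\leqslant n^{-k}\dim H_{>}.\tag{6}$$

*Step 2: counting with characters.* We have

$$\dim H_\lambda=\frac1{k!}\sum_{\pi\in\mathfrak S_k}\chi_\lambda(\pi)^2\,n^{\operatorname{cyc}(\pi)},$$

where $\operatorname{cyc}(\pi)$ is the number of cycles of $\pi$ on $[k]$.

We use standard facts on symmetric functions (Macdonald, 1995, Chapter I). The Schur functions $s_\lambda$ are orthonormal. The power sums $p_\mu$ are orthogonal, with $\|p_\mu\|^2=z_\mu=\prod_i i^{m_i}m_i!$, where $m_i$ is the number of parts of $\mu$ equal to $i$. The value of $\chi_\lambda$ on cycle type $\mu$ is $\langle p_\mu,s_\lambda\rangle$.

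Group the permutations $\pi$ by the partition $\tau$ formed by their cycles of length at least two. Put $j=|\tau|$, and let $\delta$ be $j$ minus the number of parts of $\tau$. There are $k!/(z_\tau(k-j)!)$ such permutations, and each has $k-\delta$ cycles. Let $\bullet$ stand for $\leqslant$ or $>$, and let $\Pi_\bullet$ be the orthogonal projection onto the corresponding Schur functions. Then

$$n^{-k}\dim H_\bullet=\sum_{\tau}n^{-\delta}\,\frac{\|\Pi_\bullet(p_\tau\,p_1^{N-j})\|^2}{z_\tau\,(k-j)!}.\tag{7}$$

Subtracting one from each part of $\tau$ gives a partition of $\delta$, and this map is injective. Hence $\sum_\tau x^{\delta}\leqslant\prod_{i\geqslant1}(1-x^i)^{-1}<\infty$ for $0<x<1$.

Put $J=\lceil4\log_2N\rceil$ and split the sum (7) in two.

- *Terms with $\delta>J$.* Since $\|p_\tau p_1^{N-j}\|^2=z_\tau(N-j)!$, every fraction in (7) is at most $N$. These terms contribute at most $N2^{-J/2}\sum_\tau2^{-\delta/2}=O(1/N)$.

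- *Terms with $\delta\leqslant J$.* Here $\tau$ has at most $J$ parts and $j\leqslant2J$. Expand $p_1^{N-j}=\sum_\nu f_\nu s_\nu$, where $f_\nu$ counts the standard tableaux of shape $\nu$. The product $p_\tau s_\nu$ involves only diagrams obtained from $\nu$ by adding $j$ boxes. So only $\nu$ with at most $r$ rows contribute to $\Pi_{\leqslant}$, and only $\nu$ with more than $r-2J$ rows contribute to $\Pi_>$. Discard the other $\nu$.

  Multiplication by $p_i$ multiplies squared norms by at most $N$ as long as the resulting degree is at most $N$, because $z_{\mu\cup(i)}/z_\mu=i(m_i+1)\leqslant N$. Thus the numerator in (7) is at most $N^J\sum f_\nu^2$, summed over the remaining $\nu$. By the Robinson–Schensted correspondence, the number of rows of $\nu$ under the weights $f_\nu^2/(N-j)!$ is distributed as $\ell_{N-j}$.

Combining these estimates with (6), we obtain an absolute constant $C$ such that

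$$\theta\leqslant\frac CN+CN^{J+1}\max_{j\leqslant2J}\mathbb P(\ell_{N-j}\leqslant r),\qquad1-\theta\leqslant\frac CN+CN^{J+1}\max_{j\leqslant2J}\mathbb P(\ell_{N-j}>r-2J).\tag{8}$$

*Step 3: concentration.* For $j\leqslant2J$, Lemma 9 gives $M_{N-j}=2\sqrt d+O(d^{1/6})$. Suppose that $d$ is large and $|r-2\sqrt d|\geqslant20\,d^{1/4}\ln d$. Use the first inequality in (8) if $r<2\sqrt d$, and the second otherwise.

The event in question forces $|\ell_{N-j}-M_{N-j}|\geqslant x$ with $x=10\,d^{1/4}\ln d$. Since $M_{N-j}+x\leqslant3\sqrt d$, its probability is at most $4\exp(-8\ln^2d)$. On the other hand, $N^{J+1}\leqslant\exp(6\ln^2d)$. The right side of the chosen inequality is therefore $O(1/d)$. Enlarging $K$ covers the remaining small values of $d$. □

**Corollary 10.** *Let $\mathbf Y=y_1\otimes\cdots\otimes y_d$, where the $y_k$ are independent uniformly random unit vectors in $\mathbb R^n$. Fix $\varepsilon>0$ and let $d\to\infty$. Then $\min_{\mathbf X\in\mathbb L}\|\mathbf Y-\mathbf X\|_F$ tends in probability to $1$ if $r\leqslant(2-\varepsilon)\sqrt d$, and to $0$ if $r\geqslant(2+\varepsilon)\sqrt d$.*

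*Proof.* The tensor $\mathbf Y$ has norm one and second-moment matrix $n^{-d}I$. Its projection onto $\mathbb L$ therefore has squared norm in $[0,1]$ with mean $\theta$. Apply Theorem 8 and Markov's inequality. □

Thus, below the threshold, networks with equal cores cannot approximate even a typical shallow network of width one. The statement above the threshold concerns linear combinations. It gives no bound on the number of networks used and makes no claim about a single network.

## 3 Numerical examples

Table 1 evaluates the bounds at depth $16$, which is the depth of the networks trained in Anonymous (n.d.). The entries come from the formulas above, and no experiments were run.

**Table 1:** Lower bounds on the CP-rank of almost all tensors in $\mathbb M^{eq}_{n,r}$ for $d=16$.

| $(n,r)$ | Theorem 1 | Conjectured by Khrulkov et al. | Theorem 2 | Optimal by Theorem 5 |
|---|---|---|---|---|
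| $(2,2)$ | 1 | 256 | 256 | yes |
| $(4,2)$ | 1 | 256 | 32,768 | yes |
| $(2,3)$ | 256 | 256 | 256 | not determined |
| $(4,3)$ | 256 | 6,561 | 49,152 | not determined |
| $(5,3)$ | 256 | 6,561 | 234,375 | yes |
| $(9,3)$ | 256 | 6,561 | 14,348,907 | yes |

## References

Anonymous. Expressive power of Tensor-Train networks with equal TT-cores. Manuscript under double-blind review, n.d.

J. Baik, P. Deift, and K. Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. *Journal of the AMS*, 12:1119–1178, 1999.

D. Berenstein and K. Yan. The endpoint of partial deconfinement. *Journal of High Energy Physics*, 2023.

W. Buczyńska. The Hackbusch conjecture on tensor formats – part two. arXiv:1802.00222, 2018.

N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. *Conference on Learning Theory*, pp. 698–728, 2016.

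S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton. Quantum max-flow/min-cut. *Journal of Mathematical Physics*, 57, 2016.

C. De Lazzari, H. J. Motwani, and T. Seynnaeve. The linear span of uniform matrix product states. *SIGMA*, 18:099, 2022.

F. Gesmundo, J. M. Landsberg, and M. Walter. Matrix product states and the quantum max-flow/min-cut conjectures. arXiv:1801.09106, 2018.

F. Gesmundo, V. Lysikov, and V. Steffan. Quantum max-flow in the bridge graph. arXiv:2212.09794, 2022.

J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

V. Khrulkov, A. Novikov, and I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018. arXiv:1711.00811.

I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press, 1995.

M. Navascués and T. Vértesi. Bond dimension witnesses and the structure of homogeneous matrix product states. *Quantum*, 2:50, 2018.

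N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6:217–234, 1996.

C. Procesi. The invariant theory of $n\times n$ matrices. *Advances in Mathematics*, 19:306–381, 1976.

Yu. P. Razmyslov. Trace identities of full matrix algebras over a field of characteristic zero. *Mathematics of the USSR-Izvestiya*, 8:727–760, 1974.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
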